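# Replacing Any Labeled Sample by Fewer Labeled Bags

Claude

*Autonomous unpublished manuscript*

**Abstract**

When positive examples are rare, a teacher can label a bag of random examples with one bit, which says whether the bag contains a positive. Sabato, Srebro and Tishby showed that this improves the VC bound on the number of labels needed by empirical risk minimization. We ask whether the saving is available to every learning algorithm on every distribution, and we determine its size up to a universal constant. Suppose the positive rate is at most $\alpha$. To match an arbitrary learner that uses $n$ labeled examples, within a factor $1+\delta$ in expected error on all such distributions at once,
$$\Theta\left(n\,\frac{\ln\Lambda}{\Lambda}\right),\qquad \Lambda=\max\{2,\delta^2/\alpha\},$$
bags are necessary and sufficient. Unlabeled data is free, the bags are disjoint and drawn in advance, and no hypothesis class is assumed. For constant $\delta$, the number of bags is proportional to the entropy of $n$ labels, however small the error of the original learner. The proof trades examples for bags step by step, using a conditional rate-distortion function as a potential.

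## 1 Introduction

A laboratory screens compounds with a nearest-neighbor rule. A photo service detects a rare kind of image with a large neural network. An advertiser predicts clicks, which are not a function of the observed features at all. Each has a method that works well on its own data with $n$ labels, and almost all of these labels are negative. Each could instead show the teacher whole bags of examples, and ask only whether a bag contains a positive. How many such answers would preserve the accuracy it already has?

Sabato et al. (2010) proposed creating random bags in order to save labels. Their analysis concerns a class of finite VC-dimension that contains the target, and whose members all have the same positive rate $\alpha$. It compares the VC bound for bags with the VC bound for single examples, and obtains a ratio of $O(\alpha\ln(1/\alpha))$. A ratio of two worst-case bounds does not answer the question above. The method in use may have no VC bound, or may do far better than its bound on the distribution at hand.

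Earlier reductions do not answer it either. Blum and Kalai (1998) reduce Multi-Instance Learning with independent instances to learning with classification noise, which requires a noise-tolerant learner. Sabato and Tishby (2012) handle general hypothesis classes, with guarantees in terms of the complexity of the class. Van Rooyen and Williamson (2015) compare clean and corrupted data through generic upper and lower risk bounds. In group testing, $n$ labels can be recovered with $O(n\alpha\ln(1/\alpha))$ adaptive tests (see Aldridge et al., 2019), but for fixed $\alpha$ exact recovery without feedback is no cheaper than individual testing (Aldridge, 2019). Our bags allow no feedback, and no example appears in two of them.

The closest general technique is that of Hopkins et al. (2024): run the learner on every plausible labeling of an unlabeled sample, and select among the outputs. In our setting there are $\exp(O(n\alpha\ln(1/\alpha)))$ outputs. If the learner has error $\epsilon$, the usual union bound for selecting one by bags asks for about $(\alpha/\epsilon)\cdot n\alpha\ln(1/\alpha)$ labels. For an accurate learner this is more than $n$.

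We show that no dependence on $\epsilon$ is needed. After defining the problem (Section 2), we state upper and lower bounds that agree up to a constant in all the parameters (Section 3). We then prove the upper bound (Section 4) and the lower bound (Section 5). We also show that the result needs a reliable teacher: if bag labels are flipped at a constant rate, no number of bags linear in $n$ suffices. All the results concern the number of labels. The learner we construct is not computationally efficient.

The proof borrows several ideas. Replacing observations one at a time is a standard way to compare channels (Körner and Marton, 1977). The potential is a conditional rate-distortion function (Gray, 1972), and rate-distortion functions have been used for lower bounds on Bayes risk (Nokleby and Beirami, 2021). Lemma 1 is in the spirit of information-ratio bounds for bandits (Russo and Van Roy, 2022; Bubeck and Sellke, 2020), and uses an unbiased estimator from inverse binomial sampling (DeGroot, 1959). Placing the test point in the unlabeled sample follows Haussler et al. (1994). The main new ingredients are Lemma 2, which simulates labeled examples from bags and a cheap hint, and the argument that balances it against Lemma 1.

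## 2 Problem Setting

Let $\mathcal X$ be a measurable domain, and let $P$ be a distribution over $\mathcal X\times\{0,1\}$ with marginal $D$ over $\mathcal X$. Denote by $\mathcal P_\alpha$ the set of all such distributions with $P[Y=1]\le\alpha$. A *labeled bag of size $r$* is obtained by drawing $r$ independent examples from $P$, and revealing the $r$ instances and the OR of their labels.

A *supervised learner* $A$ receives $n$ independent examples from $P$. A *bag learner* $B$ receives $m$ independent labeled bags. Either may be randomized, and may also use a fixed finite number of unlabeled examples from $D$, at no cost. Both predict the label of a fresh individual example. We write $\mathrm{err}_P(\cdot)$ for the probability of a mistake, taken also over the training data. The goal is
$$\mathrm{err}_P(B)\le(1+\delta)\,\mathrm{err}_P(A)+\eta\qquad\text{for all }P\in\mathcal P_\alpha. \tag{1}$$

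Let $m^*(n,\alpha,\delta)$ be the smallest $m$ such that for every domain, every supervised learner with $n$ examples and every $\eta>0$, some learner with $m$ bags satisfies Eq. (1). Thus $\eta$ may affect only the amount of unlabeled data. The bag learner may depend on $A$ and $\alpha$, but not on $P$.

Our upper bound fixes the bag sizes in advance. Our lower bounds allow each size to depend on the earlier bags and labels, so the results hold under either convention.

We use three standard facts on mutual information $I$ and relative entropy $\mathrm{KL}$, both measured in nats:

1. $I(c;Z\mid S)\le\mathbb E\,\mathrm{KL}(P_{Z|c,S}\,\|\,Q_{Z|S})$ for any conditional distribution $Q$.
2. $\sum_\omega(\sqrt{\mu(\omega)}-\sqrt{\mu'(\omega)})^2\le \mathrm{KL}(\mu\|\mu')$.
3. The relative entropy of Bernoulli$(a)$ from Bernoulli$(b)$ is at most $(a-b)^2/(b(1-b))$.

## 3 Theoretical Analysis

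### 3.1 The Number of Bags That Suffice

The upper bound allows two bag sizes, which may be equal. It is proved in Section 4.

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $\delta\in(0,1]$, and let $r_0,r$ be positive integers with $\delta^2r\le r_0\le r\le1/(5\alpha)$. For every supervised learner $A$ with $n$ examples and every $\eta>0$, Eq. (1) is satisfied by a learner that uses at most*
$$C\,\frac{\big(n+r_0\ln(2/\delta)\big)\ln(2r_0)}{\delta^2 r} \tag{2}$$
*bags, of sizes $r_0$ and $r$, all drawn in advance.*

For $r_0=r$ the sampling procedure is that of Sabato et al. (2010). For constant $\delta$ and $n\ge r$, the theorem then says that a bag of size $r$ is worth $\Omega(r/\ln(2r))$ labeled examples to every learner. Any bound on the expected error of $A$ carries over, whether it rests on a margin, on smoothness, or on a fixed marginal distribution.

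### 3.2 Choosing the Bag Sizes

By Eq. (2), $r$ should be as large as allowed and $r_0$ as small as allowed. Let $\Lambda\triangleq\max\{2,\delta^2/\alpha\}$.

**Corollary 1.** *If $\alpha\le1/5$, $\delta\le1$ and $n\ge1/\alpha$, then $m^*(n,\alpha,\delta)=O(n\ln\Lambda/\Lambda)$.*

*Proof.* Let $r=\lfloor1/(5\alpha)\rfloor\ge1/(10\alpha)$. If $\delta^2r<1$ then $\Lambda<10$, and we run $A$ on $n$ bags of size one. Otherwise $\Lambda=\delta^2/\alpha$, and we set $r_0=\lceil\delta^2r\rceil\le2\delta^2r$. Then $2r_0\le\Lambda$, $\delta^2r\ge\Lambda/10$ and $r_0\ln(2/\delta)\le2r\le n$. Substituting in Eq. (2) gives the claim. □

### 3.3 The Optimal Reduction Factor

This bound cannot be improved, at any level $\gamma$ of the supervised error. The next two theorems are proved in Section 5.

**Theorem 2.** *Let $\alpha\le1/5$, $\delta\le1/10$, $0<\gamma\le\alpha/4$ and $n\ge3/\gamma$. There are a supervised learner $A$ with $n$ examples and a finite family of distributions in $\mathcal P_\alpha$, with a common marginal, on which $\gamma\le\mathrm{err}_P(A)\le3\gamma/2$ and the following holds. Any bag learner that satisfies Eq. (1) on this family with $\eta\le\delta\gamma/2$ uses $\Omega(n\ln\Lambda/\Lambda)$ bags.*

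Taking $\gamma=\alpha/4$ gives the main result.

**Corollary 2.** *For all $\alpha\le1/5$, $\delta\le1/10$ and $n\ge12/\alpha$,*
$$\frac{m^*(n,\alpha,\delta)}{n}=\Theta\left(\frac{\ln\Lambda}{\Lambda}\right),$$
*with universal constants.*

For constant $\delta$ the reduction factor is $\Theta(\alpha\ln(1/\alpha))$, the order of the entropy of one label. In general, bags give an unbounded saving to every learner exactly when $\delta/\sqrt\alpha\to\infty$.

Sabato et al. (2010) also raise the issue of errors in the bag labels. With such errors there is no reduction factor independent of $n$.

**Theorem 3.** *Suppose the teacher flips each bag label independently with probability $\theta\in(0,1/2)$. For $\alpha\le1/5$, $\delta=1/10$ and $n\ge12/\alpha$, the analogue of $m^*(n,\alpha,\delta)$ is $\Omega(\alpha n\ln n/\ln(1/\theta))$.*

In particular, an argument that tolerates constant noise in the bag labels cannot prove Theorem 1.

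## 4 Trading Examples for Bags: Proof of Theorem 1

We first consider a finite domain, a known marginal $D$, and labels given by a function $c$ drawn from a known prior. These assumptions are removed in Section 4.4. Write $D(f)=\mathbb E_{X\sim D}f(X)$ and $\|f\|=D(|f|)$. The prior is any distribution over
$$\mathcal C\triangleq\{c:\mathcal X\to\{0,1\}\mid D(c)\le1/(4r)\}.$$
Let $\epsilon_A$ be the error of $A$ averaged over the prior, and let $\epsilon\triangleq(1+\delta/4)\epsilon_A$. We construct a bag learner with average error at most $(1+\delta)\epsilon_A$. Lemma 3(a) below shows that no data is needed if $\epsilon_A=0$, so we assume $\epsilon_A>0$.

### 4.1 The Potential

An *observation* $S$ is a discrete random variable jointly distributed with $c$. Let $h_S$ be the classifier that predicts 1 where $\mathbb P[c(x)=1\mid S]>1/2$. Its error $\rho(S)\triangleq\mathbb E\|h_S-c\|$ is the smallest achievable from $S$. By Markov's inequality, $D(h_S)\le1/(2r)$. Define
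$$R(S)\triangleq\inf_g I(c;g\mid S).$$
The infimum is over random classifiers $g$, jointly distributed with $(c,S)$, such that $D(g)\le1/(2r)$ always and $\mathbb E\|g-c\|\le\epsilon$. We call such a $g$ *feasible*. Since $g=c$ is feasible, $0\le R(S)<\infty$. Informally, $R(S)$ is the information still missing for error $\epsilon$. It depends only on the joint distribution of $(c,S)$, and has three simple properties.

- **(R1)** If $\rho(S)\le\epsilon$ then $R(S)=0$, since $g=h_S$ is feasible.
- **(R2)** If $S'$ is a function of $S$ then $R(S)\le R(S')$. Indeed, take a feasible $g$ for $S'$, and draw it independently of $S$ given $(c,S')$. Then $I(c;g\mid S)\le I(c,S;g\mid S')=I(c;g\mid S')$.
- **(R3)** $R(S)\le I(c;Z\mid S)+R(S,Z)$ for any $Z$, by the chain rule.

We use two kinds of observations, each with a size $s\le r$.

- A *run* is a sequence of labeled bags of size $s$, drawn up to and including the first negative bag.
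- A *block* is a sequence of labeled examples, drawn until one is positive or $s$ have been drawn. A *lazy block* is a block with probability $1/8$, and is blank otherwise.

Given $c$, every new run or lazy block is independent of all the other observations.

### 4.2 Adding a Run and Removing a Block

As long as the current error exceeds $\epsilon$, a run lowers the potential. Let
$$\psi(x)\triangleq\frac{(\max\{x-\epsilon,0\})^2}{x+\epsilon}.$$
This function is nondecreasing, and $\psi(x)\ge x/3$ for $x\ge3\epsilon$. Hence
$$x\le3\epsilon+3\psi(x)\qquad\text{for all }x\ge0. \tag{3}$$

**Lemma 1.** *If $W$ is a new run of size $s\le r$, then*
$$R(S,W)\le R(S)-\frac{s}{76}\,\psi(\rho(S)).$$

*Proof.* Let $g$ be feasible for $S$, with $W$ independent of $(S,g)$ given $c$. Then
$$I(c;g\mid S)=I(c,W;g\mid S)=I(W;g\mid S)+I(c;g\mid S,W)\ge I(W;g\mid S)+R(S,W).$$
It suffices to show that $I(W;g\mid S)\ge s\psi(\rho(S))/76$, and we may assume $\rho(S)>\epsilon$.

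Draw $g'$ from the conditional distribution of $g$ given $S$, independently of $(c,W)$ given $S$. Let $\mu$ and $\mu'$ be the distributions of $(S,g,W)$ and $(S,g',W)$. Then $I(W;g\mid S)=\mathrm{KL}(\mu\|\mu')$. Also $\mathbb E\|g'-c\|\ge\rho(S)$, since $g'$ is generated from $S$ alone. We give a statistic that separates $\mu$ from $\mu'$.

Let $K$ be the number of positive bags in $W$, and let $x_1,\dots,x_s$ be its last bag. With $\phi=g-h_S$, define
$$U=\prod_{l=1}^{K}\Big(1-\frac1{sl}\Big)\in[0,1],\qquad f(S,g,W)=2U\sum_{j=1}^s\phi(x_j)-sD(\phi).$$
Fix $c$, and let $p=D(c)$ and $q=(1-p)^s$. Then $\mathbb P[K=i]=q(1-q)^i$, and the binomial series gives $\mathbb E[U]=q\cdot q^{1/s-1}=1-p$. The $x_j$ are independent of each other and of $K$, and are distributed as $D$ conditioned on $c=0$. Therefore
$$\mathbb E[f\mid c,S,g]=sD\big(\phi\cdot(1-2c)\big)=s\big(\|g-c\|-\|h_S-c\|\big).$$
The same identity holds for $g'$, so $\mathbb E_{\mu'}f-\mathbb E_\mu f\ge s(\rho(S)-\epsilon)$.

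For the second moment, let $t=s\|\phi\|$. Since $D(g),D(h_S)\le1/(2r)$, we have $t\le1$. Given $(c,S,g)$, the number $J$ of indices with $\phi(x_j)\ne0$ is binomial with mean at most $t/(1-p)\le4t/3$. As $|f|\le2J+t$,
$$\mathbb E[f^2\mid c,S,g]\le4\Big(\frac{4t}3+\frac{16t^2}9\Big)+\frac{16t^2}3+t^2\le19t.$$
The triangle inequality gives $\mathbb E\,t\le s(\rho(S)+\epsilon)$. The same bounds hold for $g'$, since $(S,g')$ is distributed as $(S,g)$. By Cauchy–Schwarz and Fact 2,
$$s^2(\rho(S)-\epsilon)^2\le2\big(\mathbb E_\mu f^2+\mathbb E_{\mu'}f^2\big)\mathrm{KL}(\mu\|\mu')\le76\,s\,(\rho(S)+\epsilon)\,\mathrm{KL}(\mu\|\mu').\qquad\square$$

Next we bound the cost of replacing a lazy block by a run. We describe a hint that turns the run into an exact lazy block. The hint depends on $c$ and is used only in the analysis.

Revealing all the labels in a bag would be too expensive. Each mistake of $h_S$ could then cost about $\ln(1/\rho(S))$ nats, which grows as the learner improves. Our hint locates a mistake only when the bag label has already shown that there is one, and this costs only about $\ln s$ nats.

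**Lemma 2.** *Let $W$ be a new run and $V$ a new lazy block, both of size $s\le r$. Let $\lambda_s\triangleq\frac87(19+\ln(s+1))$. Then*
$$R(S,W)\le R(S,V)+\lambda_s\,s\,\rho(S,V).$$

*Proof.* Write $h=h_S$ and $p=D(c)$, and let $\nu=\mathbb P_{X\sim D}[c(X)=h(X)=0]$. Then $\nu\ge1-3/(4s)$, so $\nu^s\ge1/4$. Let $x_1,\dots,x_s$ now be the *first* bag of $W$, and let $y$ be its label. Call position $j$ *exposed* if $c(x_j)=1$ and $c(x_i)=h(x_i)=0$ for all $i\ne j$. At most one position is exposed. Set
$$a_j=\frac{(1-p)^{j-1}}{8\,\nu^{s-1}}\le\frac12 .$$
Define the hint $Z\in\{*,0,1,\dots,s\}$ as follows. If $y=0$, then $Z=*$ with probability $1/8$. If $j$ is exposed, then $Z=j$ with probability $a_j$. In all other cases $Z=0$.

*The hint yields a lazy block.* Define $V'$ as a function of $(W,Z)$. If $Z=0$, it is blank. If $Z=*$, it consists of the examples of the first bag, labeled 0. If $Z=j\geq 1$, it consists of the first $j-1$ examples of the last bag, labeled 0, followed by $x_j$, labeled 1. Given $(c,S)$,
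$$\mathbb P[Z=*]=\tfrac18(1-p)^s,$$
$$\mathbb P[Z=j,\ x_j=x]=a_j\nu^{s-1}c(x)D(x)=\tfrac18(1-p)^{j-1}c(x)D(x).$$
In both cases the examples labeled 0 are independent draws from $D$ conditioned on $c=0$. When $Z=j$ they are also independent of $x_j$, because the first bag is positive and so is not the last. These are exactly the probabilities of a lazy block. Thus $(c,S,V')$ is distributed as $(c,S,V)$, and (R3) and (R2) give
$$R(S,W)\le I(c;Z\mid S,W)+R(S,V). \tag{4}$$

*The hint is cheap.* We apply Fact 1, choosing a distribution $Q$ for $Z$ according to $y$ and the values of $h$ on the first bag. Let $\Delta=\|h-c\|$.

1. If $y=0$, the distribution of $Z$ does not depend on $c$. Taking it as $Q$ gives relative entropy 0.
2. If $y=1$ and $h$ is positive at two or more positions, no position is exposed and $Z=0$. Again the relative entropy is 0.
3. If $y=1$ and $h$ is positive at no position, let $Q$ be uniform on $\{0,\dots,s\}$. The relative entropy is at most $\ln(s+1)$, and $h$ errs somewhere in the bag.
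4. If $y=1$ and $h$ is positive only at position $j$, then $Z\in\{0,j\}$. Let $Q(j)=b_j$ and $Q(0)=1-b_j$, where $b_j=\frac18(1-D(h))^{j-s}\in[\frac18,\frac14]$.

Consider case 4. If $j$ is not exposed, then $h$ errs somewhere in the bag, and the relative entropy is $-\ln(1-b_j)\le\ln(s+1)$. If $j$ is exposed, Fact 3 bounds it by $\frac{64}7(a_j-b_j)^2$. Now
$$\ln\frac{a_j}{b_j}=(j-1)\ln\frac{1-p}{1-D(h)}-(s-1)\ln\frac{\nu}{1-D(h)}.$$
The numbers $1-p$, $\nu$ and $1-D(h)$ are at least $1/4$, and the first two are within $\Delta$ of the third. Hence $|\ln(a_j/b_j)|\le8s\Delta$. Since $a_j,b_j\le1/2$, this gives $|a_j-b_j|\le\min\{1/2,4s\Delta\}$. The relative entropy is thus at most $\frac{64}{7}\cdot 2s\Delta\le19s\Delta$.

Given $(c,S)$, the probability that $h$ errs somewhere in the first bag is at most $s\Delta$. Summing the cases,
$$I(c;Z\mid S,W)\le(19+\ln(s+1))\,s\,\rho(S).$$
Finally, $V$ is blank with probability $7/8$ independently of $(c,S)$, so $\rho(S,V)\ge\frac78\rho(S)$. The lemma follows from Eq. (4). □

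### 4.3 Removing All the Blocks

When the current error is large, both the cost in Lemma 2 and the gain in Lemma 1 are proportional to it. A fixed number of runs therefore offsets each removal, up to a remainder proportional to $\epsilon$. Set
$$\kappa=\frac n{r_0}+\ln\frac{16}\delta,\quad k=\lceil64\kappa\rceil,\quad\lambda=\lambda_{r_0},\quad L=\lceil228\lambda\rceil,\quad T=\Big\lceil\frac{36\,kLr_0}{\delta^2r}\Big\rceil .$$
Let $S_{i,t}$ consist of $i$ lazy blocks and $t$ runs, all of size $r_0$, and let $\emptyset$ be the empty observation. The following routine estimates are proved in the appendix.

**Lemma 3.**

*(a) $2e^{-\kappa}\rho(\emptyset)\le\delta\epsilon_A/4$.*

*(b) $\rho(S_{k,0})\le\epsilon$.*

*(c) For every $c\in\mathcal C$, $s\le r$ and $t\ge k$, a sequence of $4t$ bags of size $s$ contains $t$ complete runs with probability at least $1-e^{-\kappa}$.*

Starting from $S_{i,t}$ with $i\ge1$, add $L$ runs and then replace one lazy block by a run. Let $\rho=\rho(S_{i,t+L})$. The error before each of the $L$ additions is at least $\rho$. By Lemmas 1 and 2 and Eq. (3),
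$$R(S_{i-1,t+L+1})\le R(S_{i,t})-\frac{Lr_0}{76}\psi(\rho)+\lambda r_0\rho\le R(S_{i,t})+3\lambda r_0\epsilon.$$
By Lemma 3(b) and (R1), $R(S_{k,0})=0$. After $k$ such steps no blocks remain, and
$$R(S_{0,k(L+1)})\le3k\lambda r_0\epsilon .$$

Now add $T$ runs of size $r$, and call the resulting observation $S^*$. Applying Lemma 1 to each of them,
$$0\le R(S^*)\le3k\lambda r_0\epsilon-\frac{Tr}{76}\psi(\rho(S^*)).$$
Hence $\psi(\rho(S^*))\le\delta^2\epsilon/36\le\psi((1+\delta/4)\epsilon)$. Since $\psi$ is strictly increasing above $\epsilon$,
$$\rho(S^*)\le(1+\delta/4)\epsilon=(1+\delta/4)^2\epsilon_A .$$

To use a fixed number of bags, draw $4k(L+1)$ bags of size $r_0$ and $4T$ bags of size $r$. Regard them as the beginnings of two infinite sequences whose initial runs form $S^*$. Output $h_{S^*}$ if these runs are complete, and $h_\emptyset$ otherwise. Since $r_0\ge\delta^2r$, we have $T\ge kL\ge k$. By Lemma 3(c) and (a), the average error is at most
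$$\rho(S^*)+2e^{-\kappa}\rho(\emptyset)\le\big((1+\delta/4)^2+\delta/4\big)\epsilon_A\le(1+\delta)\epsilon_A. \tag{5}$$
The number of bags is $O(T)$, which is bounded as in Eq. (2). It does not depend on the domain, the marginal, the prior or $A$.

### 4.4 The Learner

To remove the prior, consider a finite zero-sum game. One player picks a map $B$ from samples of bags to classifiers, the other picks $c\in\mathcal C$, and the first pays $\mathrm{err}_c(B)-(1+\delta)\mathrm{err}_c(A)$. By Eq. (5), every mixed strategy of the second player has a reply with payment at most zero. By the minimax theorem, there is one randomized bag learner with
$$\mathrm{err}_c(B)\le(1+\delta)\,\mathrm{err}_c(A)\qquad\text{for all }c\in\mathcal C. \tag{6}$$

For a general domain and an unknown $P$, we apply Eq. (6) to a large pool of instances. For $\mathbf z\in\mathcal X^M$, consider the domain $\{1,\dots,M\}$ with the uniform distribution. Let $A_{\mathbf z}$ be the learner that replaces each index $i$ by $z_i$ and runs $A$. Let $B_{\mathbf z}$ be the bag learner given by Eq. (6) for $A_{\mathbf z}$. The final learner is shown in Table 1.

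**Table 1: The bag learner**

1. Obtain $4k(L+1)$ labeled bags of size $r_0$ and $4T$ labeled bags of size $r$.
2. Given a test instance, place it and the instances of the bags at distinct random positions of a pool $\mathbf z$ of length $M$. Fill the other positions with unlabeled examples.
3. Run $B_{\mathbf z}$ on the bags, with instances replaced by their positions. Return its prediction at the position of the test instance.

**Lemma 4.** *For large enough $M$, the learner in Table 1 satisfies Eq. (1).*

The proof, given in the appendix, completes the proof of Theorem 1.

## 5 Hard Distributions: Proofs of Theorems 2 and 3

In the following construction, one positive example tells the supervised learner many bits. In a small bag such an example rarely appears. In a large bag it is hard to locate, or is hidden by another positive.

Let $\beta=10\delta$ and $b=\lfloor n\gamma/3\rfloor\ge n\gamma/6$. Let $N=2^\ell$ satisfy $2\le N\le1/(4\gamma)$. Set $u=1-\alpha/2-\gamma\ge1/2$ and $\zeta=\gamma N/u\le1/2$. The distributions $P_\sigma$ are indexed by binary $b\times\ell$ matrices $\sigma$, with rows $\sigma_i$. The domain has three disjoint parts.

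- One *anchor* has mass $\alpha/2$ and is always positive.
- The *data points* $(i,j)$, for $i\le b$ and $j\le\ell$, share mass $\gamma$ equally. The label of $(i,j)$ equals $\sigma_{ij}$ with probability $(1+\beta)/2$.
- The *pointers* $(i,v)$, for $i\le b$ and $v\in\{0,1\}^\ell$, share mass $u$ equally. The pointer $(i,\sigma_i)$ is positive with probability $\zeta$, and all other pointers are negative.

Positive pointers have total probability $u\zeta/N=\gamma$, so $P_\sigma\in\mathcal P_\alpha$. The optimal classifier predicts 1 on the anchor, 0 on the pointers and $\sigma_{ij}$ on $(i,j)$. Its error is $\epsilon_0=\gamma+\gamma(1-\beta)/2$.

The learner $A$ predicts 1 on the anchor and 0 on the pointers. If it has seen a positive pointer $(i,v)$, it predicts $v_j$ on $(i,j)$, and otherwise it guesses at random. It misses row $i$ with probability $(1-\gamma/b)^n\le e^{-3}<1/20$. Therefore
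$$\gamma\le\mathrm{err}_{P_\sigma}(A)\le\epsilon_0+\gamma\beta/40\le3\gamma/2 .$$

Draw $\sigma$ uniformly, and let $B$ satisfy Eq. (1) on this family with $\eta\le\delta\gamma/2$. Let $\xi$ be the probability that its prediction on a uniformly random data point $(i,j)$ differs from $\sigma_{ij}$. The average error of $B$ is at least $\epsilon_0+\gamma\beta\xi$. Thus $\gamma\beta\xi\le\gamma\beta/40+2\delta\gamma$, so $\xi<1/4$. Let $H$ be the binary entropy. Fano's inequality for each of the independent bits, and the concavity of $H$, give
$$I(\sigma;\text{the data of }B)\ge b\ell\,(\ln2-H(1/4))\ge b\ell/8. \tag{7}$$
The next lemma, proved in the appendix, bounds the same quantity from above.

**Lemma 5.** *For $m$ bags of adaptively chosen sizes, together with any unlabeled data, the mutual information with $\sigma$ is at most $m\gamma(4N+2\beta^2/\alpha)$. If the bag labels are flipped with probability $\theta$, it is at most $m\cdot\frac2\alpha(\gamma+\frac1N)\ln\frac1\theta$.*

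*Proof of Theorem 2.* Let $N$ be the largest power of two not exceeding $\Lambda$. Then $2\le N\le1/\alpha\le1/(4\gamma)$ and $\ell\ge\frac12\log_2\Lambda$. By Eq. (7) and Lemma 5, $204\,m\gamma\Lambda\ge b\ell/8$. Hence $m\ge n\log_2\Lambda/(20000\,\Lambda)$. □

*Proof of Theorem 3.* Let $\gamma=3/n$, so that $b=1$. Let $N$ be the largest power of two not exceeding $1/(4\gamma)=n/12$. Then $1/N\le8\gamma$, and $\ell=\Omega(\ln n)$ since $n\ge60$. By Eq. (7) and Lemma 5, $m\ge\alpha n\ell/(432\ln(1/\theta))$. □

## 6 Summary

Random bags reduce the number of labels for every learner, on every distribution with rare positives. To keep the expected error within a factor $1+\delta$, the optimal reduction factor is $\Theta(\ln\Lambda/\Lambda)$, where $\Lambda=\max\{2,\delta^2/\alpha\}$. Two bag sizes fixed in advance attain it, and choosing sizes adaptively cannot improve it by more than a constant.

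Our constants are large, and the learner solves a very large game. It remains open for which supervised learners the same saving can be obtained efficiently. It would also be useful to know the optimal factor when the teacher's error rate is small and depends on the bag size.

## A Deferred Proofs

*Proof of Lemma 3.* (a) Let $c,c'\in\mathcal C$ and $\Delta=\|c-c'\|\le1/(2r)$. Run $A$ for both targets, with the same instances and the same randomness. With probability $(1-\Delta)^n\ge e^{-n/r}$ the two samples coincide, and then the two errors sum to at least $\Delta$. Averaging over independent $c,c'$ from the prior,
$$2\epsilon_A\ge e^{-n/r}\,\mathbb E\|c-c'\|\ge e^{-n/r}\rho(\emptyset).$$
Since $2e^{-\kappa}\le\frac\delta8e^{-n/r}$, the claim follows.

(b) Fix $c$. Cut an infinite stream of independent labeled examples into blocks of size $r_0$, and let the non-blank lazy blocks be its successive blocks. Let $N_+$ be the number of positives among the first $n$ examples. Every block has length $r_0$ or ends with a positive, so these examples lie in at most $n/r_0+N_++1$ blocks. Since $\mathbb E N_+\le\kappa/4$,
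$$\mathbb P[N_+\ge2\kappa]\le\exp\big((e-1)\kappa/4-2\kappa\big)\le e^{-\kappa}.$$
Outside this event, at most $4\kappa$ blocks are needed. The number of non-blank lazy blocks is binomial with mean at least $8\kappa$. By the Chernoff bound it is below $4\kappa$ with probability at most $e^{-\kappa}$.

Thus, for every $c$, the observation $S_{k,0}$ contains the first $n$ examples of the stream except with probability $2e^{-\kappa}$. Run $A$ on them if it does, and output $h_\emptyset$ otherwise. By (a), the average error is at most $\epsilon_A+2e^{-\kappa}\rho(\emptyset)\le\epsilon$.

(c) Each bag is negative with probability at least $3/4$, so the expected number of negative bags is at least $3t$. By the Chernoff bound, there are fewer than $t$ with probability at most $e^{-3t/8}\le e^{-\kappa}$. □

*Proof of Lemma 4.* We first make the choice of $B_{\mathbf z}$ measurable. Eq. (6) depends on $\mathbf z$ only through the vector $(\mathrm{err}_c(A_{\mathbf z}))_{c\in\mathcal C}$. Partition $[0,1]^{\mathcal C}$ into finitely many cubes of side $1/M$. For each cube that is attained, fix one pool attaining it, and use its bag learner for all pools in that cube. This adds at most $2/M$ to the right side of Eq. (6).

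Below, $o(1)$ denotes a term that vanishes as $M\to\infty$, uniformly over $P\in\mathcal P_\alpha$. Consider an ideal experiment. Draw $(z_i,y_i)_{i\le M}$ independently from $P$, and set $c(i)=y_i$. Draw the indices of the bags and the test index independently and uniformly, and run $B_{\mathbf z}$. Since $\alpha\le1/(5r)$, Hoeffding's inequality shows that $c\in\mathcal C$ with probability $1-o(1)$. By Eq. (6), the probability of a mistake is at most
$$(1+\delta)\,\mathbb E[\mathrm{err}_c(A_{\mathbf z})]+o(1).$$

The number of indices used by $A_{\mathbf z}$, including its unlabeled examples and the test index, does not depend on $M$. They are distinct with probability $1-o(1)$. Conditioned on this event, the corresponding examples are independent draws from $P$. Hence $\mathbb E[\mathrm{err}_c(A_{\mathbf z})]\le\mathrm{err}_P(A)+o(1)$.

Likewise, the indices of the bags and the test index are distinct with probability $1-o(1)$. Conditioned on this event, the ideal experiment has exactly the distribution of Table 1. Therefore $\mathrm{err}_P(B)\le(1+\delta)\mathrm{err}_P(A)+o(1)$. □

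*Proof of Lemma 5.* Unlabeled data is independent of $\sigma$. By the chain rule and Fact 1, it suffices to find, for every size $s$, a distribution $Q_s$ that does not depend on $\sigma$, and to bound the relative entropy of one bag from $Q_s$ uniformly in $s$ and $\sigma$. Under each $Q_s$ the instances have their true distribution. We use the inequalities
$$s(1-\alpha/2)^{s-1}\le2/\alpha,\qquad(1+s\alpha/2)(1-\alpha/2)^s\le1. \tag{8}$$

For the first claim we reveal more than the bag label. If the bag does not contain the anchor, we reveal the label of each of its data points, and the OR of the labels of its pointers. If it contains the anchor, we reveal only the instances. Either way the bag label is determined.

Let $J$ be the number of pointers in the bag, and let $w=\zeta/N=\gamma/u\le\alpha/2$. Under $Q_s$, the labels of the data points are independent fair bits. Independently of them, the OR of the pointers is 1 with probability $q=1-(1-w)^J$.

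By Fact 3, each revealed data label contributes at most $\beta^2$. By Eq. (8), the expected number of such labels is $s\gamma(1-\alpha/2)^{s-1}\le2\gamma/\alpha$.

For the pointers, condition on the absence of the anchor and on the value of $J\ge1$. The number $F$ of pointers of the form $(i,\sigma_i)$ is binomial with parameters $J$ and $1/N$. Given the instances, the OR is 0 with probability $(1-\zeta)^F$. This quantity has mean $1-q$ and variance
$$(1-2w+w\zeta)^J-(1-w)^{2J}\le Jw\zeta(1-w)^{J-1}.$$
Since $q\ge Jw/(1+Jw)$, Fact 3 bounds the expected contribution by
$$\frac{Jw\zeta(1-w)^{J-1}}{q(1-q)}\le\frac{\zeta(1+Jw)}{1-w}\le2\zeta(1+s\alpha/2).$$
The anchor is absent with probability $(1-\alpha/2)^s$. By Eq. (8), the pointers contribute at most $2\zeta\le4\gamma N$ in total. This proves the first claim.

For the second claim, let $Q_s$ be the distribution of a noisily labeled bag when the anchor is the only positive point. Given the instances, the two label distributions agree unless the bag avoids the anchor and contains a data point or a pointer $(i,\sigma_i)$. By Eq. (8), this has probability at most
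$$(\gamma+1/N)\,s(1-\alpha/2)^{s-1}\le\tfrac2\alpha(\gamma+1/N).$$
In that case the relative entropy is at most $\ln(1/\theta)$, since $Q_s$ gives each label probability at least $\theta$. □
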